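# Limits for Noisy Rumor Spreading among Permanent Acquaintances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boczkowski, Feinerman, Korman and Natale proved that, in the uniform PULL model with constant noise, a rumor needs $\Omega(n)$ rounds to spread from a single source. They suggested structural stability as a way out. We ask how much stability is needed. In our model, each agent has a permanent list of $d$ acquaintances and observes a random one in every round, without being told which.

For random lists hidden from the agents, we prove that every protocol needs $\Omega(d^2\log(1+n/d^2))$ rounds. The linear bound therefore survives with only $\sqrt n$ permanent acquaintances. For binary symmetric noise and $d\ge\ln^2 n$, we give a matching protocol, and for $n^{1/3+\varepsilon}\le d=o(\sqrt n)$ we find the exact leading constant. For the same noise, $d\ge\ln^2n$, and a divisibility condition, the best $d$-regular network takes $\Theta(d\log(1+n/d))$ rounds.

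We also show that foresight can replace stability. In the uniform PULL model with binary symmetric noise, $e^{O(\sqrt{\log n})}$ rounds suffice if the random meetings are announced in advance.

## 1 Introduction

### 1.1 Background and motivation

Without noise, a bit spreads through a well-mixed population of $n$ agents in $O(\log n)$ rounds. Boczkowski, Feinerman, Korman and Natale [1] showed that $\Omega(n)$ rounds are needed once any message can be mistaken for any other. They concluded that fast spreading calls for either a noise-free component of the communication or some degree of structural stability.

Their theorem treats only the case of no stability at all, where each observation is drawn afresh from the whole population. At the other extreme, an agent with a few fixed partners can average the noise away. It is natural to ask where between these extremes the lower bound stops being true.

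We answer this question for populations with fixed acquaintances. The linear bound extends far beyond the well-mixed case. It holds even when the network never changes and each agent, over the course of the execution, observes each of its acquaintances on the order of $\sqrt n$ times.

### 1.2 The problem

We describe the problem informally here, and formally in Section 2.

Among $n$ agents, $s$ *sources* hold a bit called the *correct opinion*. Each agent displays a message and has a permanent list of $d$ *acquaintances*. In each round, it receives a noisy copy of the message displayed by a uniformly chosen entry of its list, and learns nothing else about the encounter. As in [1], every message is received as any given message with probability at least $\delta>0$.

In a *hidden random network*, the entries of the lists are independent and uniform, and are not disclosed to the non-sources. Letting $d\to\infty$ recovers the parallel-PULL model of [1].

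Our bounds involve two parameters. The first is
$$\rho=\frac{n}{s^2d^2}.$$
The second is a number $J\le 2(1-2\delta)^2/\delta$ that measures how informative an observation is. For *binary symmetric noise*, which flips a one-bit message with probability $\delta<1/2$,
$$J=\frac{(1-2\delta)^2}{\delta(1-\delta)}.$$

A protocol *converges* if one specified non-source is correct with probability at least $2/3$. It *succeeds* if all agents are simultaneously correct with probability at least $9/10$. Throughout, $n$ is sufficiently large. All upper bounds assume binary symmetric noise with a fixed $\delta\in(0,1/2)$, and their constants may depend on $\delta$.

### 1.3 Our contributions

#### 1.3.1 Tight bounds for random networks

**Theorem 1.1.** *Consider a hidden random network with any $d\ge1$, any $1\le s<n$, any noise as above, and $k$ observations per agent per round. No protocol converges within*
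$$\frac{d^2}{30\,kJ}\,\ln(1+\rho)$$
*rounds.*

For every $d\ge\sqrt n/s$, this is $\Omega\big(n\delta/(ks^2(1-2\delta)^2)\big)$. That is the full bound of [1], now proved on a static network. The next theorem shows that the dependence on $d$ is the right one.

**Theorem 1.2.** *Consider a hidden random network with binary symmetric noise, $k=1$, $d\ge\ln^2n$ and $s\le n^{1/3}$. Some protocol succeeds in $O(d^2\ln(1+\rho))$ rounds.*

For one source and $d\ge\ln^2 n$, the optimal time is thus $\Theta(d^2\log(1+n/d^2))$, which is $o(n)$ exactly when $d=o(\sqrt n)$. In a polynomial range of degrees below $\sqrt n$, we determine the time up to an additive $O(d^2)$.

**Theorem 1.3.** *In the setting of Theorem 1.2, fix $\varepsilon\in(0,1)$ and $c\ge3$. Suppose that $\rho\to\infty$ and $\rho\le d^{1-\varepsilon}$.*

1. *Within $\frac{d^2}{J}(\ln\rho-c)$ rounds, no protocol makes a specified non-source correct with probability above $\frac12+e^{-c/2}+o(1)$.*
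2. *Within $\frac{d^2}{J}(\ln\rho+c)$ rounds, some protocol makes all agents correct with probability $1-O(e^{-c})-o(1)$.*

In particular, for one source and $n^{1/3+\varepsilon}\le d=o(\sqrt n)$, the optimal time is
$$(1+o(1))\,\frac{\delta(1-\delta)}{(1-2\delta)^2}\;d^2\ln\frac n{d^2}.$$

#### 1.3.2 Separation between random and clustered networks

Call a network *$d$-regular* if every list has $d$ distinct entries and every agent appears in $d$ lists.

**Theorem 1.4.** *Let $s=k=1$.*

1. *On any $d$-regular network, even one known to all agents, no protocol converges within $\frac{d}{30J}\ln(1+n/d)$ rounds.*
2. *Suppose the noise is binary symmetric, $\ln^2n\le d\le n$, and $d/5$ is an integer dividing $n$. On some $d$-regular network known to the agents, a protocol succeeds in $O(d\ln(1+n/d))$ rounds.*

A hidden random network of degree $d\le\sqrt n$ thus performs like the best regular network of degree $d^2$.

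To see why, call the agents that list the source its *audience*. Each of them gains about $1/d^2$ bits of evidence per round. In our optimal network, the audience consists of known cliques, whose members can add up their evidence. In a random network, the audience is scattered, and its members must stand out against the chance fluctuations of everyone else.

#### 1.3.3 The role of knowledge

Theorem 1.1 needs the lists to be hidden.

**Proposition 1.5.** *Consider a random network with binary symmetric noise, $s=k=1$ and $d=\lceil\sqrt n\rceil$. If each agent is told its own list, some protocol succeeds in $O(n^{5/6}\log^5n)$ rounds.*

With more knowledge, stability can be dispensed with altogether.

**Theorem 1.6.** *Consider the parallel-PULL model of [1] with binary symmetric noise and one source. Suppose all agents are told in advance who will observe whom in each round. Then some protocol succeeds in $e^{O(\sqrt{\log n})}$ rounds.*

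Here the meetings are still independent and uniform, every message is noisy, and the non-sources do not know who the source is. These two results are proved in the appendices, and we do not claim that they are optimal. The leading constant for one source and $d\le n^{1/3}$ also remains open.

### 1.4 Related work

On the complete graph, Clementi et al. [2] showed that spreading from one source with high probability takes $\Theta(n\log n)$ rounds under constant noise. D'Archivio et al. [3] matched the bound of [1] up to a logarithmic factor for general sample sizes. Both works first gather weak evidence and then amplify it, as Feinerman, Haeupler and Korman [4] did for noisy PUSH. Sections 4.2 and 4.3 follow this plan.

Noise on fixed topologies has been studied with separate links [5], in radio networks [6], and in beeping networks [7]. In those models, a single neighbor can have a constant effect on what an agent receives. In ours, its effect is diluted by a factor of $d$.

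Our lower bounds use the second-moment method from sparse signal detection, which we take from Ingster [8]. The expression $\log(1+n/d^2)$ appears in that literature [9], and the threshold in Theorem 1.3 corresponds to the linear part of the Ingster–Donoho–Jin boundary [8, 10]. Those results concern one statistician holding independent data. We show that the same obstruction binds arbitrary interactive protocols, and that a population can match it using only its noisy observations.

The counters of Section 4.4 resemble the levels of Varghese and Lynch [11]. We analyze them by counting faults along space-time paths, an idea of Rajagopalan and Schulman [5].

## 2 Formal description of the models

### 2.1 Initial configuration

The agents are $1,\dots,n$. The set $S$ of sources is a uniform subset of size $s$, and the correct opinion $\eta$ is an independent fair bit. Each agent knows whether it is a source.

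### 2.2 Alphabet and noisy messages

Messages belong to a finite alphabet $\Sigma$. A displayed message $a$ is received as $\sigma$ with probability $P_{a,\sigma}\ge\delta$, independently across observations. We assume that the rows of $P$ are not all equal, and define
$$J=\max_{a,b,c\in\Sigma}\ \sum_{\sigma\in\Sigma}\frac{(P_{a,\sigma}-P_{b,\sigma})^2}{P_{c,\sigma}}.$$
Any two rows are at total variation distance at most $1-2\delta$, so $J\le2(1-2\delta)^2/\delta$. Since $x^2/y$ is jointly convex, any three mixtures $\alpha,\alpha',q$ of rows of $P$ satisfy
$$\sum_\sigma\frac{(\alpha(\sigma)-\alpha'(\sigma))^2}{q(\sigma)}\le J.\tag{1}$$

For binary symmetric noise, we take $\Sigma=\{-1,+1\}$ and call $\theta=1-2\delta$ the *bias*. A noisy copy of $y$ has mean $\theta y$.

### 2.3 Interaction patterns

Agent $u$ has a list $(a_{u,1},\dots,a_{u,d})$ of agents, which may include repetitions and $u$ itself. Let $W(u,v)$ be the fraction of its entries that equal $v$.

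In each round, all agents first choose their messages. Each agent $u$ then receives noisy copies of the messages of $k$ agents, drawn independently from $W(u,\cdot)$. Unless stated otherwise, $k=1$.

An observation is a symbol of $\Sigma$ and nothing more. Although [1] lists recognition of the observed agent among its assumptions, the observations analyzed in its proof are symbols only. This is the model used in [3], and the one we extend.

### 2.4 Liberal assumptions

Agents have unlimited memory and computational power, and a common clock. They know their own identities and all the parameters. They share a random string, which is independent of the network, the sampling and the noise. For the lower bounds, the sources may also know $S$, the network, and all past observations of all agents.

In a hidden random network, the $nd$ entries $a_{u,i}$ are independent and uniform, and are drawn after the protocol is fixed. Success probabilities include this draw.

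## 3 The lower bounds

We first prove a general bound for hypothesis testing, and then apply it to the two kinds of networks.

### 3.1 Testing with a hidden parameter

Write $\chi^2(p\|q)=\sum_x(p(x)-q(x))^2/q(x)$.

**Lemma 3.1.** *Let $\eta$ be a fair bit and $z$ an independent random parameter. Given these, let $X\in\Sigma^N$ have law $P_{\eta,z}$. Suppose there are a law $Q$ of full support and weights $w_i(z)\ge0$ such that, for all $\eta,z,i$ and all histories $x_{<i}$,*
$$\chi^2\big(P_{\eta,z}(X_i=\cdot\mid x_{<i})\,\big\|\,Q(X_i=\cdot\mid x_{<i})\big)\le Jw_i(z)^2.$$
*Let $\mathcal E$ be an event determined by $z$, and let $z,z'$ be independent copies conditioned on $\mathcal E$. Then any guess of $\eta$ from $X$ is correct with probability at most*
$$\frac12+\Pr(\mathcal E^c)+\frac12\sqrt{\mathbb E\exp\Big(J\sum_iw_i(z)w_i(z')\Big)-1}.$$

*Proof.* Fix $\eta,z,z'$ and a history. Let $p,p',q$ be the laws of the next symbol under $P_{\eta,z},P_{\eta,z'},Q$. By Cauchy–Schwarz,
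$$\sum_\sigma\frac{pp'}q=1+\sum_\sigma\frac{(p-q)(p'-q)}q\le e^{Jw_i(z)w_i(z')}.$$
The right side does not depend on the history. Summing over $x_N,x_{N-1},\dots,x_1$ in turn therefore gives
$$\sum_x\frac{P_{\eta,z}(x)P_{\eta,z'}(x)}{Q(x)}\le\exp\Big(J\sum_iw_i(z)w_i(z')\Big).$$

Let $\bar P_\eta$ be the law of $X$ given $\eta$ and $\mathcal E$. Averaging over $z,z'$ shows that $\chi^2(\bar P_\eta\|Q)$ is at most the expression under the square root. Given $\mathcal E$, a guess is correct with probability at most
$$\tfrac12+\tfrac12TV(\bar P_0,\bar P_1)\le\tfrac12+\tfrac12\big(TV(\bar P_0,Q)+TV(\bar P_1,Q)\big).$$
The lemma follows from $TV\le\frac12\sqrt{\chi^2}$. ∎

### 3.2 Proof of Theorems 1.1 and 1.3(1)

The difficulty is that a static network can be learned during the execution. We deal with this by giving away almost all of it at the start, keeping only the sources' audience secret.

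**The hidden parameter.** Fix the shared string and a set $S$ that does not contain the specified agent. Generate the list of each non-source in two steps.

1. Draw a *clean list* of $d$ independent uniform non-sources.
2. Independently with probability $s/n$, overwrite each position by a uniform source.

The resulting entries are independent and uniform over all agents. Fix the clean lists. Let $z$ consist of the outcome of step 2, the lists of the sources, and the sampling and noise variables of the sources' own observations.

Let $m_u$ be the number of overwritten positions in the list of $u$. These numbers are independent binomials with mean $\mu=sd/n$. Note that $n\mu^2=1/\rho$.

**The reference law.** Let $X$ be the sequence of all observations made by non-sources in $T$ rounds, ordered by round. The specified agent's opinion is a function of $X$. A non-source's message is a function of the earlier rounds of $X$. A source's message is a function of these, $z$ and $\eta$.

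Let $Q$ be the law of $X$ when the non-sources run the protocol on their clean lists. It depends on neither $z$ nor $\eta$.

Consider an observation by $u$ after a given history, with law $p$ under $P_{\eta,z}$ and law $q$ under $Q$. Positions that were not overwritten contribute equally to both laws. Hence $p-q=\frac{m_u}d(\alpha-\alpha')$ for two mixtures $\alpha,\alpha'$ of rows of $P$. By (1), Lemma 3.1 applies with weight $m_u/d$ on each of the $kT$ observations of $u$. Its exponent is
$$\lambda\sum_um_um'_u,\qquad\text{where }\lambda=\frac{JkT}{d^2}.$$

**The overlap.** Let $\mathcal E$ be the event that $m_u\le M$ for all $u$, with $M$ chosen below. Conditioned on $\mathcal E$, the $m_u$ remain independent and have mean at most $\mu$. By convexity of the exponential on $[0,M^2]$,
$$\mathbb Ee^{\lambda m_um_u'}\le1+\mu^2\,\frac{e^{\lambda M^2}-1}{M^2}.$$
The specified agent is therefore correct with probability at most
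$$\frac12+\Pr(\mathcal E^c)+\frac12\sqrt{e^{\Phi}-1},\qquad\text{where }\Phi=\frac{e^{\lambda M^2}-1}{\rho M^2}.\tag{2}$$
This bound does not depend on anything we fixed.

**Theorem 1.1.** Suppose $\lambda\le\frac1{30}\ln(1+\rho)$.

- If $\mu\le n^{-1/3}$, take $M=3$. Then $\Pr(\mathcal E^c)\le n\mu^4\le n^{-1/3}$. Also $e^{9\lambda}\le(1+\rho)^{0.3}\le1+0.3\rho$, so $\Phi\le1/30$.
- If $\mu>n^{-1/3}$, take $M=\max\{6\mu,2\log_2n\}$. The Chernoff bound gives $\Pr(\mathcal E^c)\le n2^{-M}\le1/n$. Since $\rho\mu^2=1/n$ and $\rho<n^{-1/3}$, we have $\lambda M^2\le\rho M^2\le1$ for large $n$. Hence $\Phi\le2\lambda/\rho\le1/15$.

In both cases, (2) is at most $0.632+n^{-1/3}<2/3$.

**Theorem 1.3(1).** Take $M=1$, so that $\Pr(\mathcal E^c)\le n\mu^2/2=1/(2\rho)=o(1)$. If $\lambda\le\ln\rho-c$, then $\Phi\le e^{-c}$ and $e^\Phi-1\le2e^{-c}$. Now (2) gives the claim. ∎

### 3.3 Proof of Theorem 1.4(1)

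Fix the network and the shared string. Let $z=v$ be the identity of the source, and let $X$ contain the observations of all agents. Let $Q$ be the law of $X$ when every agent behaves as a non-source.

After a given history, only the message of $v$ can differ between $P_{\eta,v}$ and $Q$. By (1), Lemma 3.1 applies with weight $W(u,v)$ on each observation of $u$. We take $\mathcal E$ to be the sure event.

For independent uniform $v,v'$, the overlap $\omega=\sum_uW(u,v)W(u,v')$ has mean $1/n$. By regularity, it lies in $[0,1/d]$. For $T\le\frac d{30J}\ln(1+n/d)$, convexity gives
$$\mathbb Ee^{JT\omega}-1\le\frac dn\big(e^{JT/d}-1\big)\le\frac1{30}.$$
The rule that the specified agent uses as a non-source is thus correct with probability below $0.6$. Conditioning on its being a non-source multiplies this by at most $n/(n-1)$. ∎

## 4 The upper bounds

Three protocols cover the range of $\rho$. For $\rho\le1$, the agents amplify the sources' signal directly. For moderate $\rho$, they first listen and then amplify their likelihood ratios. For large $\rho$, the rumor travels along short paths.

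### 4.1 Properties of random networks

Call an $N\times N$ stochastic matrix $W$ *$\ell$-mixing* if all entries of $W^\ell$ lie in $[\frac3{4N},\frac2N]$. The entries of its stationary distribution $\pi=\pi W$ then lie in the same interval.

**Lemma 4.1.** *For $d\ge\ln^2n$, a random network has the following properties with probability $1-O(1/n)$.*

1. *Every column of $W$ sums to at most $2$.*
2. *Every agent reaches every other by following at most $\lceil5\ln n/\ln d\rceil$ list entries.*
3. *If $d\ge n^{1/9}$, then $W$ is $21$-mixing.*

*Proof.* Let $\beta=3\sqrt{\ln n/d}$. By the Chernoff bound, all column sums lie in $[1-\beta,1+\beta]$ with probability $1-O(n^{-2})$. This gives (1).

Let $\Pi$ be the matrix with all entries $1/n$, and let $E=W-\Pi$. We use the matrix Bernstein inequality [12, Theorem 1.6]: if $Z_j$ are independent centered $n\times n$ matrices with $\|Z_j\|\le R$, and both $\|\sum\mathbb EZ_jZ_j^\top\|$ and $\|\sum\mathbb EZ_j^\top Z_j\|$ are at most $\nu$, then
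$$\Pr\Big(\big\|\textstyle\sum_j Z_j\big\|\ge\beta\Big)\le2n\exp\Big(-\frac{\beta^2/2}{\nu+R\beta/3}\Big).$$
Here $E$ is the sum of the matrices $\frac1de_u(e_{a_{u,i}}-\mathbf 1/n)^\top$. The two variance sums are $\frac{1-1/n}dI$ and $\frac1d(I-\Pi)$, so we may take $R=\nu=1/d$. Thus $\|E\|\le\beta$ with probability $1-O(n^{-2})$.

Since $E\Pi=0$, we have $W^j=\Pi W^{j-1}+E^j$. Hence
$$\frac{(1-\beta)^j}n-\beta^j\le W^j(u,v)\le\frac{(1+\beta)^j}n+\beta^j.$$
Property (2) follows because $\beta\le3d^{-1/4}$, so that $(1-\beta)/\beta>d^{1/5}$. Property (3) follows because $d\ge n^{1/9}$ implies $\beta\le n^{-1/20}$. ∎

### 4.2 Pooling weak evidence

**Lemma 4.2.** *Fix $\ell$ and the bias $\theta$. Suppose $N\le n$ agents interact through an $\ell$-mixing matrix $W$ and hold inputs $x_u\in[-1,1]$. Let $n^{-3}\le\gamma\le1$ and $0<\zeta<1$. There is a protocol, independent of $W$, that takes*
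$$O\Big(\frac{\ln(2/\zeta)}{N\gamma^2}+\ln^2n\Big)$$
*rounds and has the following property. If $|\pi\cdot x|\ge\gamma$, all agents output the sign of $\pi\cdot x$ with probability at least $1-\zeta-n^{-3}$.*

*Proof.* Let $C$ be a large constant, $g=2^{1/\ell}$ and $\tau=C\ln(2/\zeta)/(N\gamma^2)$. There are $R=\lceil\ell\log_2(32/\gamma)\rceil$ phases, and phase $j$ lasts $\tau_j=\lceil\tau g^{-j}+C\ln n\rceil$ rounds. This gives the stated time.

**The protocol.** Start with $x^{(0)}=x/64$. In each round of phase $j$, agent $u$ displays a fresh random sign with mean $x_u^{(j-1)}$. At the end of the phase, it multiplies the average of its observations by $g/\theta$ and clips the result to $[-1,1]$. This is $x^{(j)}_u$. Its output is the sign of $x_u^{(R)}$.

Before clipping, the update is
$$x^{(j)}=g\big(Wx^{(j-1)}+\xi^{(j)}\big),$$
where $\xi^{(j)}$ is the sampling error.

**The errors.** By Hoeffding's inequality, with probability at least $1-n^{-3}$,
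$$\|\xi^{(j)}\|_\infty\le\frac1{256\ell}\quad\text{for all }j.\tag{3}$$
Let $Y_t$ and $X_t$ be the vectors of messages and observations in round $t$. Since $\pi W=\pi$, summing over the rounds of phase $j$ gives
$$\pi\cdot\xi^{(j)}=\frac1{\tau_j}\sum_t\Big[\sum_v\pi_v\big(Y_{v,t}-x_v^{(j-1)}\big)+\sum_u\pi_u\big(X_{u,t}/\theta-(WY_t)_u\big)\Big].$$
In each round, reveal the messages first and the observations second. The right side is then a sum of $2N\tau_j$ martingale differences, each at most $4/(\theta N\tau_j)$ in absolute value.

Put $Z_j=\sum_{i\le j}g^{1-i}\,\pi\cdot\xi^{(i)}$. The squared bounds on the increments of this martingale sum to at most
$$\sum_i\frac{32g^{2-2i}}{\theta^2N\tau_i}=O\Big(\frac1{N\tau}\Big).$$
By the maximal form of Azuma's inequality, with probability at least $1-\zeta$,
$$|Z_j|\le\gamma/128\quad\text{for all }j.\tag{4}$$

**Correctness.** Assume (3), (4) and, by symmetry, $\pi\cdot x\ge\gamma$. As long as no clipping has occurred,
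$$\pi\cdot x^{(j)}=g^j\big(\pi\cdot x^{(0)}+Z_j\big)\ge g^j\gamma/128.\tag{5}$$
Write $\operatorname{osc}(y)=\max_uy_u-\min_uy_u$. The matrix $W$ does not increase $\operatorname{osc}$, and $W^\ell$ multiplies it by at most $1/4$. Hence $g^rW^r$ multiplies it by at most $2\cdot2^{-\lfloor r/\ell\rfloor}$. Unrolling the recursion shows that, as long as no clipping has occurred,
$$\operatorname{osc}(x^{(j)})\le4\|x^{(0)}\|_\infty+16\ell\max_i\|\xi^{(i)}\|_\infty\le\tfrac18.$$

If in addition $\pi\cdot x^{(j)}<1/4$, then $\|x^{(j)}\|_\infty\le3/8$, so the next phase does not clip either. By (5), some phase $j\le R$ therefore reaches $\pi\cdot x^{(j)}\ge1/4$ with no clipping so far. All values are then at least $1/8$. They remain so, because $g(\frac18-\frac1{256\ell})\ge\frac18$. ∎

### 4.3 Listening before pooling

The next lemma, applied with $c-1$ in place of $c$, proves Theorem 1.3(2).

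**Lemma 4.3.** *Fix $\varepsilon\in(0,1)$ and $c\ge2$. Suppose $s\le n^{1/3}$ and $1\le\rho\le d^{1-\varepsilon}$. On a hidden random network, some protocol takes $\frac{d^2}J(\ln\rho+c+o(1))$ rounds and makes all agents correct with probability $1-O(e^{-c})-o(1)$.*

*Proof.* The hypotheses imply $d\ge n^{1/9}$, $sd\le\sqrt n$ and $\rho\le n^{1/3}$. The number of agents that list a source is binomial with mean $(1-o(1))sd$. With probability $1-o(1)$, this number is at least $b=\lceil2sd/3\rceil$ and $W$ is $21$-mixing. Fix such a network.

**Listening.** Put $\Lambda=e^c\rho$ and $T=\lceil d^2\ln\Lambda/J\rceil$. For $T$ rounds, sources with opinion $1$ display $+1$, and all other agents display $-1$. All observations are then independent. An agent with $i$ list entries displaying $+1$ sees $+1$ with probability $\delta+i\theta/d$. Write $\mathbb E_i$ for expectation over the $T$ observations of such an agent.

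Each agent computes the likelihood ratio $L$ of $i=1$ against $i=0$. For a single observation, this ratio is $1+y$, where $\mathbb E_0y=0$, $\mathbb E_0y^2=J/d^2$ and $|y|=O(1/d)$. So, for fixed $p\ge2$,
$$\mathbb E_0L^p=\Big(1+\frac{p(p-1)J}{2d^2}+O(d^{-3})\Big)^T=(1+o(1))\Lambda^{p(p-1)/2}.$$

We truncate $L$ so that it can be pooled quickly. Let $K=8^{1/\varepsilon}\Lambda^{(3+\varepsilon)/2}$ and $F=\min\{L,K\}$. Then
$$\mathbb E_1F\ge\mathbb E_0L^2-K^{-\varepsilon}\,\mathbb E_0L^{2+\varepsilon}=\big(\tfrac78+o(1)\big)\Lambda.$$
Since $\mathbb E_0F\le1\le\Lambda/4$ and $F^2\le KL$, we obtain
$$\mathbb E_1F-\mathbb E_0F\ge\Lambda/2,\qquad\mathbb E_0F^2\le2\Lambda,\qquad\mathbb E_1F^2\le2K\Lambda.$$

**The collective statistic.** Define
$$V=\sum_u\pi_u(F_u-\mathbb E_0F),\qquad\kappa=\frac{sd\Lambda}{16n},\qquad\text{so that }\ \kappa^2=\frac{e^c\Lambda}{256n}.$$

If $\eta=0$, then $V$ has mean $0$ and variance at most $8\Lambda/n$.

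Suppose $\eta=1$. Since $F$ is nondecreasing in the number of observed $+1$'s, $V$ stochastically dominates the version in which $b$ members of the audience have $i=1$ and all other agents have $i=0$. That version has mean at least $b\cdot\frac3{4n}\cdot\frac\Lambda2\ge4\kappa$. Its variance is at most
$$\frac4{n^2}(2n\Lambda+2bK\Lambda)\le\frac{9\Lambda}n,$$
because $bK/n\le K/\sqrt{n\rho}=O(\rho^{1+\varepsilon/2}/\sqrt n)=o(1)$.

By Chebyshev's inequality, except with probability $O(e^{-c})$, we have $V\le\kappa$ if $\eta=0$ and $V\ge3\kappa$ if $\eta=1$.

**Pooling.** Apply Lemma 4.2 with
$$x_u=\frac{F_u-\mathbb E_0F-2\kappa}{2K}\in[-1,1],\qquad\gamma=\frac\kappa{2K},\qquad\zeta=e^{-c}.$$
The sign of $\pi\cdot x=(V-2\kappa)/(2K)$ reveals $\eta$. Since $1/(n\gamma^2)=O(\rho^{2+\varepsilon})=O(d^{2-\varepsilon})$, pooling takes $o(d^2)$ rounds. ∎

### 4.4 Spreading by counters

Making each of $D$ hops reliable with high probability would take $O(Dd^2\log n)$ rounds. The following protocol pays the factor $\log n$ only once.

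**Lemma 4.4.** *Suppose every agent reaches a source by following at most $D$ list entries, where $2\le D\le d$ is known. Some protocol, independent of the network, takes $O(d^2(D\ln d+\ln n))$ rounds and makes all agents correct with probability at least $1-1/n$.*

*Proof.* There are $R=3D$ phases of $\tau$ rounds. Here $\tau$ is the least power of two above $Cd^2(\ln d+\ln n/D)$, for a large constant $C$. Let $H_0,\dots,H_R$ be distinct rows of a $\tau\times\tau$ Hadamard matrix.

**The protocol.** Each agent $u$ has a counter $h_u$. Sources with opinion $1$ keep theirs at $R$, and all other agents start at $0$. During a phase, $u$ displays the successive entries of $H_{h_u}$. From its observations $X_{u,1},\dots,X_{u,\tau}$, it computes
$$c_j=\frac1\tau\sum_tH_j(t)X_{u,t}\qquad(0\le j\le R).$$
It adds one to its counter if $c_j>\theta/(2d)$ for some $j>h_u$. After the last phase, it outputs $1$ exactly when $h_u\ge D$.

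**Faults.** By orthogonality, the mean of $c_j$ is $\theta/d$ times the number of list entries with counter $j$. Say that $u$ has a *fault* in a phase if some $c_j$ deviates from its mean by $\theta/(2d)$ or more. Without a fault, $u$ increments its counter exactly when some acquaintance has a larger one. Given all earlier phases, Hoeffding's inequality bounds the probability of a fault by
$$p=2(R+1)e^{-\theta^2\tau/(8d^2)}.$$

A *trail* is a sequence $u_1,\dots,u_i$ in which each $u_{j-1}$ is either $u_j$ or an acquaintance of $u_j$. Its faults are the indices $j$ for which $u_j$ has a fault in phase $j$. Let $f(u,i)$ be the largest number of faults on a trail of length $i$ ending at $u$, with $f(u,0)=0$. A union bound over trails and sets of phases gives
$$\Pr\big(\exists u:\ f(u,R)\ge D\big)\le n(d+1)^R2^Rp^D\le1/n.$$
Assume that $f(u,R)<D$ for all $u$. Write $h_u(i)$ for the counter after phase $i$.

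**Opinion 0.** We claim that $h_u(i)\le f(u,i)$. A faulty phase raises the counter by at most one, and raises $f$ by at least one. A fault-free increment leaves $h_u(i)\le h_v(i-1)$ for some acquaintance $v$, and $f(v,i-1)\le f(u,i)$. The claim follows by induction, so $h_u(R)<D$.

**Opinion 1.** Let $\operatorname{dist}(u)$ be the distance from $u$ to the sources. We claim that
$$h_u(i)\ge i-\operatorname{dist}(u)-f(u,i).$$
This holds for sources and for $i=0$. If $u$ increments its counter or has a fault in phase $i$, the claim follows from the claim for $(u,i-1)$. Otherwise, $h_u(i)\ge h_v(i-1)$ for an acquaintance $v$ with $\operatorname{dist}(v)=\operatorname{dist}(u)-1$, and it follows from the claim for $(v,i-1)$. Hence $h_u(R)>D$. ∎

### 4.5 Proof of Theorem 1.2

- **Case $\rho\le1$.** Here $d\ge n^{1/6}$, so $W$ is $21$-mixing with probability $1-o(1)$. Apply Lemma 4.2 with input $2\eta-1$ at the sources and $0$ elsewhere, $\gamma=3s/(4n)$ and $\zeta=1/20$. The time is $O(n/s^2)=O(d^2\ln(1+\rho))$.
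- **Case $1<\rho\le n^{1/10}$.** Here $d\ge n^{7/60}$, so $\rho\le d^{6/7}$. Apply Lemma 4.3 with $\varepsilon=1/7$ and a large constant $c$.
- **Case $\rho>n^{1/10}$.** Here $d<\sqrt n$. By Lemma 4.1, with probability $1-o(1)$ we may apply Lemma 4.4 with $D=\lceil5\ln n/\ln d\rceil\le d$. The time is $O(d^2\ln n)=O(d^2\ln(1+\rho))$. ∎

### 4.6 Proof of Theorem 1.4(2)

Split the agents into $G=n/b\ge5$ groups of size $b=d/5$. Connect the groups by a simple $4$-regular graph of diameter $O(\log G)$. For large $G$, a random $4$-regular graph has this property [13]. The list of an agent consists of its own group and the four adjacent groups. Color the groups properly with five colors.

**Detection.** The colors take turns being active, and agents of inactive groups display $-1$. An agent of an active group observes a sign $X$ with mean $\theta(\bar y-4)/5$, where $\bar y$ is the average message in its group. It replaces $X$ by a random sign with mean $(X+4\theta/5)/2$. The new sign has mean $\theta\bar y/10$, so each active group simulates a complete network with bias $\theta/10$.

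The group runs Lemma 4.2 with $\gamma=1/(2b)$, $\zeta=1/(20G)$ and
$$x_u=\mathbf 1[u\text{ is a source with opinion }1]-\frac1{2b}.$$
Agents with a positive output become *alerted*. With probability at least $19/20-o(1)$, nobody is alerted if $\eta=0$, and exactly the source's group is alerted if $\eta=1$. This stage takes $O(b\ln G+\ln^2n)$ rounds.

**Flooding.** Run $O(\log G)$ phases of $O(\log n)$ rounds, in which alerted agents display $+1$ and the others display $-1$. An agent becomes alerted if its average observation in a phase exceeds $-4\theta/5$. The mean of this average is $-\theta$ if none of its five groups is alerted, and at least $-3\theta/5$ otherwise.

By Hoeffding's inequality, with probability $1-o(1)$ every phase adds exactly the groups adjacent to alerted groups. At the end, alerted agents output $1$ and the others output $0$. Since $d\ge\ln^2n$, the total time is $O(d\ln(1+n/d))$. ∎

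## A Proof of Proposition 1.5

Let $v$ be the source. With probability $1-o(1)$, the conclusions of Lemma 4.1 hold and no list contains $v$ more than three times. Fix such a network.

The agents listen as in Lemma 4.3, for $T=\lceil n^{5/6}\rceil$ rounds. Let $y_u$ be $\theta$ plus the average observation of $u$. Its mean is $2\theta\eta W(u,v)\le6/d$. By Hoeffding's inequality, $|y_u|\le\ln n/\sqrt T$ for all $u$ with probability $1-o(1)$.

Partition the identities into $O(nd\ln^2n/T)$ batches, each of size at most $T/(d\ln^2n)$. For a batch $B$, let $U_B$ be the set of agents whose list meets $B$. Each agent knows whether it belongs to $U_B$, and $|U_B|\le2T/\ln^2n$. Put
$$V_B=\sum_{u\in U_B}\pi_uy_u.$$
If $\eta=0$, its mean is $0$. If $\eta=1$ and $v\in B$, its mean is $2\theta\pi_v\ge3\theta/(2n)$. It is a sum of $T|U_B|$ independent terms, each with range at most $4/(nT)$. Hence it lies within $\theta/(4n)$ of its mean, except with probability $e^{-\Omega(\ln^2n)}$.

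For each batch in turn, apply Lemma 4.2 with $\zeta=n^{-2}$ and
$$x_u=\frac{\sqrt T}{2\ln n}\Big(y_u\mathbf 1[u\in U_B]-\frac{3\theta}{4n}\Big),\qquad\gamma=\frac{\theta\sqrt T}{4n\ln n}.$$
An agent outputs $1$ exactly when some batch gives it a positive sign. With probability $1-o(1)$, every batch is negative if $\eta=0$, and the source's batch is positive if $\eta=1$.

Each batch takes $O(n\ln^3n/T)$ rounds. The total is $T+O(n^2d\ln^5n/T^2)=O(n^{5/6}\ln^5n)$. ∎

## B Proof of Theorem 1.6

Let $\psi_t(u)$ be the agent that $u$ observes in round $t$. These variables are independent, uniform, and known to all. Put $r=\lceil\sqrt{\ln n}\rceil$ and $w=\lceil n^{1/r}\rceil$, so that $n\le w^r\le2n$ and $r^2/w\to0$.

Fix a permutation $\phi$ of the agents. We show how every agent $u$ can learn a bit held by $\phi(u)$, with all agents doing so at the same time.

**Routes.** A *block* consists of $r$ consecutive windows of $w$ rounds. A *route of $u$* is a choice of one round $t_i$ in each window $i$. It determines the agents
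$$u_r=u,\qquad u_{i-1}=\psi_{t_i}(u_i),$$
and uses the *slots* $(u_{i-1},t_i)$ for $1\le i\le r$. The route is *good* if $u_0=\phi(u)$, which has probability $1/n$.

Consider two routes, and reveal the windows from last to first. Whenever $(u_j,t_j)\ne(u_j',t_j')$, the agents $u_{j-1}$ and $u'_{j-1}$ are independent and uniform. Suppose the routes belong to different agents and $i<r$, or that $t_j\ne t_j'$ for some $j>i$. A union bound over the window in which they merge gives
$$\Pr(u_i=u_i')\le r/n.\tag{6}$$

**Good routes exist.** Let $Z$ be the number of good routes of $u$, and let $a=\mathbb EZ\in[1,2]$. Two distinct routes of $u$ are both good with probability $1/n^2$ if $t_1\ne t_1'$. If $t_1=t_1'$, this probability is at most $(1+r)/n^2$ by (6). Hence $\mathbb EZ^2\le a+a^2(1+r/w)$, and
$$\Pr(Z>0)\ge\frac{a^2}{\mathbb EZ^2}\ge\frac12-o(1).$$

**Conflicts are rare.** Suppose a good route of $u$ shares its $i$-th slot with a good route of $u'\ne u$. Then $i\ge2$, because $\phi(u)\ne\phi(u')$. Moreover, $t_i=t_i'$ and $u_{i-1}=u'_{i-1}$.

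For a fixed pair of routes, the last equality has probability at most $r/n$ by (6), and is determined by windows $2,\dots,r$. Given these windows, both routes are good with probability at most $1/n^2$. The expected number of conflicts involving $u$ is therefore at most
$$r\cdot w^r\cdot nw^{r-1}\cdot\frac r{n^3}\le\frac{4r^2}w=o(1).$$
So, with probability at least $1/3$, agent $u$ has a good route that shares no slot with any good route of another agent.

**Relaying.** For each agent that has such a route, select the first one. All agents can compute this selection. On the route of $u$, agent $\phi(u)$ displays its bit in round $t_1$. For $1\le i<r$, agent $u_i$ displays in round $t_{i+1}$ what it saw in round $t_i$. Thus $u$ receives the bit with bias $\theta^r$.

Repeat this over $O(\theta^{-2r}\ln n)$ independent blocks, and let $u$ take the majority of the copies it received. Each block contributes a signed vote in $\{-1,0,1\}$, whose mean is at least $\theta^r/3$ in the correct direction. By Hoeffding's inequality, $u$ errs with probability at most $n^{-3}$.

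**Spreading.** The source starts with the bit $\eta$, and all other agents start with $0$. For $j=0,\dots,\lceil\log_2n\rceil-1$, run the procedure above with $\phi(u)=u+2^j \bmod n$, and let each agent replace its bit by the OR of that bit and the one it learned. With probability $1-o(1)$, every agent ends with the OR of all initial bits, which is $\eta$. The total time is
$$O\big(rw\,\theta^{-2r}\ln^2n\big)=e^{O(\sqrt{\log n})}.\qquad∎$$
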